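# Computational limits of adversarially robust linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** One explanation for adversarial examples is that robust predictors exist but cannot be found efficiently. The known evidence that covers every form of predictor uses specially designed distributions, together with average-case assumptions or a restriction to statistical queries. We show that the obstruction already arises in linear regression with Gaussian covariates, many outputs and $\ell_\infty$ attacks, under worst-case assumptions, and we determine its size. We prove three results. (A) Linear programming gives a predictor whose adversarial error is at most twice the optimum. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient learner achieves the factor $2-\varepsilon$ on even an $\varepsilon$ fraction of inputs, although a nearly optimal efficient predictor exists. (B) Adversarial training of a linear predictor is convex, yet it is NP-hard to find weights whose squared loss is within $\pi/2-\varepsilon$ of the minimum. A semidefinite program matches this factor. (C) Against the best linear predictor, efficient nonlinear predictors do strictly better than the limit in (B), but cannot close the gap.

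## 1 Introduction

Accurate models are often easy to train, while models that withstand small input perturbations are not. Bubeck, Lee, Price and Razenshteyn [1] proposed that the cause may be computational. They constructed tasks where accurate prediction is easy and a robust predictor can be learned from few samples, but not efficiently. They asked whether this also happens for natural distributions. Their constructions, and later ones [2], use moment matching, pseudorandomness or error-correcting codes.

We study the question in the Gaussian linear model, where robustness is usually regarded as tractable. Given data $(x_i,y_i)\in\mathbb R^d\times\mathbb R^k$, adversarial training [3] of a linear predictor minimizes, over $W\in\mathbb R^{k\times d}$,

$$R(W)=\frac1n\sum_{i=1}^n\ \max_{\|\Delta\|_\infty\le\delta}\|y_i-W(x_i+\Delta)\|_2^2. \tag{1}$$

This function is convex. For $k=1$, each term equals $(|y_i-Wx_i|+\delta\|W\|_1)^2$ and the problem can be solved in polynomial time [4, 5]. With more outputs, one perturbation acts on all of them at once. Throughout, the norm of a matrix is

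$$\|M\|=\max_{\|z\|_\infty\le1}\|Mz\|_2 .$$

**Proposition 1 (Operator-norm formulation).** *For every $W$,*

$$R(W)=\frac1n\sum_{i=1}^n\big\|[\,y_i-Wx_i,\ \delta W\,]\big\|^2. \tag{2}$$

Indeed, each norm is attained at a sign vector, whose first entry can be made $+1$ by a global change of sign.

This matrix norm is hard to compute. That alone says little about learning, because a learner need not know its own loss and need not return a linear predictor. We determine *how much robustness is lost by requiring that the predictor be found in polynomial time*. Our contributions are:

- **A.** For arbitrary predictors, the loss is *exactly a factor of two* in adversarial error (Section 4).
- **B.** For linear predictors, the best factor achievable in (1) is *exactly $\pi/2$* (Section 5).
- **C.** Against the best linear predictor, *nonlinear predictors achieve a strictly better ratio*, which is still bounded away from one (Section 6).

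The table gives ratios of unsquared errors in the noiseless model.

| Predictor returned | Benchmark | Achievable ratio | Hard ratio |
|---|---|---|---|
| arbitrary | best arbitrary | $2$ | $2-\varepsilon$ |
| linear | best linear | $\sqrt{\pi/2}+\varepsilon$ | $\sqrt{\pi/2}-\varepsilon$ |
| arbitrary | best linear | $1.232$ | $1.005$ |

Contribution A answers the question of [1] for regression, with "natural" read as membership in a standard statistical model. The parameters of the model are worst-case, and we make no claim about any particular real data.

## 2 Related work

**Hardness of robust learning.** The lower bounds in [1, 2] allow any form of predictor, but rest on statistical queries or on average-case and cryptographic assumptions. Worst-case hardness is known when the learner must return a prescribed form, such as a quadratic threshold function [6] or a halfspace under agnostic noise [7]. Without an adversary, there are barriers to basing representation-independent hardness on NP-hardness [8]. Moreover, [2] shows that hard robust classification tasks with efficiently computable attacks yield one-way functions. Our attacks depend on an NP witness. *To our knowledge, we give the first representation-independent hardness result for robust linear regression. It needs only $\mathrm{NP}\ne\mathrm{RP}$, and its factor is optimal.*

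**Linear adversarial training.** For one output, there are exact asymptotics [9], fast solvers [5] and extensions to Wasserstein perturbations [10]. Ribeiro, Zachariah, Bach and Schön [4] proved that the minimum-norm interpolator solves adversarial training when the radius is below a threshold. *Our reduction needs a version of this fact for vector outputs and approximate minimizers, which is Proposition 3.*

**Operator norms and robust optimization.** Nesterov's theorem [11] approximates $\|M\|^2$ within $\pi/2$, and its use for box uncertainty is standard [12]. Briët, Regev and Saket [13] proved that the factor is optimal for estimating the norm; see also [14]. *We prove that it is also optimal for finding the weights, with no estimate of the loss required.*

**Optimal recovery.** It is classical that any estimate consistent with the observations is within a factor of two of the optimum [15]. The optimal estimate is a Chebyshev center, for which Eldar, Beck and Teboulle [16] proposed a semidefinite relaxation. Brieden [17] proved inapproximability results for norm maximization over polytopes. *We show that no efficient estimator improves the classical factor of two.*

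## 3 Background

**Gaussian linear model.** An instance is a triple $(\Sigma,A,\delta)$ with rational entries. The data are $x\sim\mathcal N(0,\Sigma)$ and $y=Ax$. Let $V$ be the range of $\Sigma$. The adversarial error and the adversarial risk of $f:\mathbb R^d\to\mathbb R^k$ are

$$e_f(x)=\sup_{\|\Delta\|_\infty\le\delta}\|Ax-f(x+\Delta)\|_2,\qquad \mathcal R(f)=\mathbb E\,e_f(x)^2 .$$

Two quantities serve as benchmarks:

$$L=\max_{v\in V,\ \|v\|_\infty\le1}\|Av\|_2,\qquad L_{\rm lin}=\min\{\|W\|: W=A\text{ on }V\}.$$

A linear predictor that agrees with $A$ on $V$ has error $\delta\|W\|$ at every $x\in V$. Any other linear predictor has unbounded error. For $k=1$, the Hahn–Banach theorem gives $L_{\rm lin}=L$.

Put $\tau=\delta\sqrt{d/\lambda}$, where $\lambda$ is the smallest positive eigenvalue of $\Sigma$. For $v\in V$ with $\|v\|_\infty\le2$, the laws of $x$ and $x+\delta v$ are mutually absolutely continuous, and

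$$d_{\rm TV}(x,\ x+\delta v)\le\frac{\delta\|v\|_2}{\sqrt{2\pi\lambda}}\le\tau. \tag{3}$$

**Projection predictors.** Let $\Pi(x')$ be a point of $V$ nearest to $x'$ in $\ell_\infty$, found by linear programming. For $J\subseteq[k]$, define

$$f_J(x')_j=\begin{cases}(Ax')_j,&j\in J,\\ (A\,\Pi(x'))_j,&j\notin J.\end{cases}$$

By the triangle inequality,

$$\|\Pi(x+\Delta)-x\|_\infty\le2\|\Delta\|_\infty\qquad(x\in V). \tag{4}$$

**Efficient learners.** An efficient learner is a randomized polynomial-time algorithm that returns a predictor computable in polynomial time. We give it the whole instance, so it can generate its own samples. Our algorithms use only $\delta$, $V$ and the restriction of $A$ to $V$. The last two are determined almost surely by $d$ exact samples.

Predictors read their input to polynomially many binary places. This adds an exponentially small perturbation, and our reductions can sample the digits with exponentially small total variation error. We suppress both errors.

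**Results from the literature.** We use the following four facts.

*Fact 1 [11].* Define

$$\operatorname{sdp}(M)=\max_{Z\succeq0,\ Z_{jj}\le1}\operatorname{tr}(MZM^\top)=\min_{M^\top M\preceq\operatorname{diag}(a)}\sum_j a_j .$$

Then $\|M\|^2\le\operatorname{sdp}(M)\le\frac\pi2\|M\|^2$.

*Fact 2 [13, 14].* For each fixed $\eta>0$, a polynomial-time reduction maps a Boolean formula to a rational orthogonal projector $P\in\mathbb R^{N\times N}$. If the formula is satisfiable, $P$ fixes a vector in $\{\pm1\}^N$. Otherwise, $\|P\|\le(\sqrt{2/\pi}+\eta)\sqrt N$.

This is the reduction for the $L_2\to L_1$ norm, stated by duality.

*Fact 3 [18].* There are constants $q$ and $\rho\in(0,1]$, and a polynomial-time reduction from a formula $\varphi$ to a list of Boolean constraints on at most $q$ variables each, with the following properties. Here $C$ is a uniformly random constraint, and $g_C$ is the restriction of an assignment $g$ to its variables.

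- If $\varphi$ is unsatisfiable, every $g$ has $\Pr[g\text{ violates }C]\ge\rho$.
- If $\varphi$ has exactly one satisfying assignment, some $u$ satisfies all constraints, and every $g$ has $\Pr[g\text{ violates }C]\ge\rho\Pr[g_C\ne u_C]$.

The constraints are the tests of Paradise's smooth and strong canonical PCP. Its correct proofs are in bijection with witnesses, and it rejects with probability at least proportional to the relative distance from a correct proof. Smoothness bounds $\Pr[g_C\ne u_C]$ by $q$ times that distance.

*Fact 4 [19].* Suppose a randomized polynomial-time algorithm never accepts an unsatisfiable formula, and accepts each uniquely satisfiable formula with probability at least a positive constant. Then $\mathrm{NP}=\mathrm{RP}$.

## 4 Robust learning with arbitrary predictors

The classical optimal recovery argument [15] gives the following baseline.

**Proposition 2.** *The predictor $f_\emptyset$ satisfies $e_{f_\emptyset}(x)\le2\delta L$ for all $x\in V$. Every measurable predictor satisfies*

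$$\operatorname{ess\,sup}e_f\ge\delta L,\qquad \mathcal R(f)\ge(1-\tau)\delta^2L^2 .$$

*Proof.* The upper bound follows from (4). Let $v$ attain $L$. Both $x$ and $x+2\delta v$ can be perturbed to $x+\delta v$, so

$$e_f(x)+e_f(x+2\delta v)\ge2\delta L.$$

Absolute continuity gives the first lower bound. If $p$ is the Gaussian density on $V$, then

$$\mathcal R(f)\ge\int_V\frac{e_f(x)^2+e_f(x+2\delta v)^2}{2}\,\min\{p(x),p(x+2\delta v)\}\,dx.$$

By (3), this is at least $(1-\tau)\delta^2L^2$. ∎

Our main result is that the factor of two cannot be improved. Call an instance *$\varepsilon$-admissible* if:

- $\Sigma$ is an orthogonal projector and $\delta=\varepsilon/(2d)$;
- each output is a copy of one covariate;
- some $J\subseteq[k]$ satisfies $e_{f_J}(x)\le(1+\varepsilon)\delta L$ for all $x\in V$.

The covariates are then standard Gaussian on a subspace, and a nearly optimal efficient predictor is specified by $k$ bits.

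**Theorem 1.** *Fix a rational $\varepsilon\in(0,1)$. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient learner returns, on every $\varepsilon$-admissible instance, a predictor $f$ with*

$$\Pr\big[e_f(x)\le(2-\varepsilon)\delta L\big]\ge\varepsilon. \tag{5}$$

*The probability is over $x$ and the randomness of the learner.*

The proof uses a subspace in which bounded vectors produce little output outside a hidden set $J$.

**Lemma 1 (Hidden support).** *For each fixed $\eta>0$, a polynomial-time algorithm maps a formula $\varphi$ to a rational subspace $V\subseteq\mathbb R^d$, a matrix $A$ whose rows are coordinate vectors, and an integer $N\ge1$, such that:*

1. *If $\varphi$ is unsatisfiable, then $\|Av\|_2^2\le\eta N\|v\|_\infty^2$ for all $v\in V$.*
2. *If $\varphi$ is uniquely satisfiable, there are a set $J$ of size $N$ and a vector $v^*\in V\cap\{0,1\}^d$ with $Av^*=\mathbf 1_J$. Moreover, $\|(Av)_{J^c}\|_2^2\le\eta N\|v\|_\infty^2$ for all $v\in V$.*

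The lemma is proved in Appendix A.

*Proof of Theorem 1.* Suppose such a learner exists. Given $\varphi$, apply Lemma 1 with $\eta=\varepsilon/8$. Let $\Sigma$ be the orthogonal projector onto $V$ and set $\delta=\varepsilon/(2d)$, so that $\tau\le\varepsilon/2$. Run the following test, rejecting if the learner or its predictor exceeds its time bound.

1. Run the learner to obtain $f$.
2. Draw $x\sim\mathcal N(0,\Sigma)$ and compute $c=f(x+\delta\mathbf 1)-Ax$.
3. By linear programming, find $\hat v$ maximizing $\langle c,Av\rangle$ over $v\in V$ with $\|v\|_\infty\le1$.
4. Accept if $\|A\hat v\|_2^2>\eta N$.

By Lemma 1, the test never accepts an unsatisfiable formula. Suppose now that $\varphi$ is uniquely satisfiable.

*The instance is admissible.* Each output copies a covariate, so Lemma 1 gives $N\le L^2\le(1+\eta)N$. Under any attack, $f_J$ errs by at most $\delta$ on each output in $J$. By (4) and Lemma 1, its total squared error on the other outputs is at most $4\eta N\delta^2$. Hence

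$$e_{f_J}(x)^2\le(1+4\eta)N\delta^2<(1+\varepsilon)^2\delta^2L^2\qquad(x\in V). \tag{6}$$

*The query has a second explanation.* Put $\bar x=x+2\delta v^*$. Then

$$x+\delta\mathbf 1=\bar x+\delta(\mathbf 1-2v^*),\qquad \mathbf 1-2v^*\in\{\pm1\}^d .$$

The query is therefore a permitted perturbation of $\bar x$. With $a=A\bar x-Ax=2\delta\mathbf 1_J$, we get $\|c-a\|_2\le e_f(\bar x)$. By (3) and (5), with probability at least $\varepsilon/2$,

$$\|c-a\|_2\le(2-\varepsilon)\delta\sqrt{(1+\eta)N}\le(1-\varepsilon/4)\|a\|_2 .$$

*The answer yields a certificate.* On this event $c\ne0$. Expanding the square gives

$$2\langle c,a\rangle\ge\|c\|_2^2+\frac\varepsilon4\|a\|_2^2\ge\sqrt\varepsilon\,\|c\|_2\|a\|_2 .$$

Since $v^*$ is feasible in step 3,

$$\langle c,A\hat v\rangle\ge\langle c,\mathbf 1_J\rangle\ge\tfrac12\sqrt{\varepsilon N}\,\|c\|_2 .$$

Thus $\|A\hat v\|_2^2\ge\varepsilon N/4>\eta N$, and the test accepts. Fact 4 completes the proof. ∎

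For expected squared error and small radii, the sharp factor is four.

**Corollary 1.** *If $\tau<1$, then $\mathcal R(f_\emptyset)\le\frac4{1-\tau}\inf_g\mathcal R(g)$. Fix $\kappa\in(0,1)$. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient learner achieves $\mathcal R(f)\le(4-\kappa)\inf_g\mathcal R(g)$ with probability at least $1/2$ on all instances with $\tau\le\kappa$.*

*Proof.* The first claim follows from Proposition 2. For the second, choose a rational $\varepsilon\in(0,\kappa]$ with

$$(4-\kappa)(1+\varepsilon)^2\le(1-2\varepsilon)(2-\varepsilon)^2.$$

An admissible instance has $\inf_g\mathcal R(g)\le(1+\varepsilon)^2\delta^2L^2$. Whenever the learner succeeds, Markov's inequality gives $e_f(x)\le(2-\varepsilon)\delta L$ with probability at least $2\varepsilon$ over $x$. This implies (5). ∎

**Remark 1 (The obstruction is computational).** Given $V$ and the restriction of $A$ to it, an unbounded learner can return the center of the smallest ball containing all outputs consistent with the perturbed input. On admissible instances, its error is at most $(1+\varepsilon)\delta L$ everywhere on $V$. So $d$ samples suffice statistically.

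**Remark 2 (Noise and full rank).** The hardness in Corollary 1, without the restriction on $\tau$, persists with nonsingular covariance and noisy outputs. Add isotropic Gaussian noise of exponentially small variance to $x$, and then to $y=Ax$. The first bound in (6) scales with the size of the perturbation, so its slack absorbs the noise. The test is unchanged, with $c=f(x+\delta\mathbf 1)-y$.

**Remark 3 (Euclidean attacks).** Under $\ell_2$ attacks, orthogonal projection onto $V$ does not enlarge the perturbation. Applying $A$ after it attains the optimal worst-case error, so there is no gap.

## 5 Adversarial training of linear predictors

We return to (1), with arbitrary rational data.

**Theorem 2.** *Fix $\varepsilon\in(0,1/2)$.*

*(a) A polynomial-time algorithm finds $W$ with $R(W)\le(\pi/2+\varepsilon)\min R$ for every dataset and every $\delta>0$.*

*(b) Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm always finds $W$ with $R(W)\le(\pi/2-\varepsilon)\min R$. This holds even when a linear map fits the data exactly.*

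Part (a) is the standard relaxation [11, 12]. Part (b) shows that it is optimal.

*Proof of (a).* Replace each squared norm in (2) by the minimization form of $\operatorname{sdp}$. By Schur complements, joint minimization with $W$ is a semidefinite program, and Fact 1 gives the ratio. Averaging over random signs in (2) shows that

$$R(W)\ge\frac1n\sum_i\|y_i-Wx_i\|_2^2+\delta^2\|W\|_F^2.$$

So the minimizer has at most exponential norm, and the optimum is at least inverse exponential unless all $y_i$ vanish. The program can therefore be solved to the required relative accuracy in polynomial time. ∎

### 5.1 Reduction to minimum-norm interpolation

Let $X\ne0$ and $Y$ have columns $x_i$ and $y_i$, and let $X^+$ be the pseudoinverse. The next proposition adapts the small-radius equivalence of [4, Theorem 1].

**Proposition 3.** *Suppose some $W_0$ satisfies $W_0X=Y$, and let*

$$0<\delta\le\bar\delta:=\big(n\|X^+\|_{\infty\to\infty}\big)^{-1}.$$

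*For every $W$, the matrix $W'=W+(Y-WX)X^+$ interpolates the data, and*

$$R(W')=\delta^2\|W'\|^2\le R(W).$$

*Proof.* Interpolation follows from $XX^+X=X$, and the equality follows from (2). Choose $u,z$ with $\|u\|_2=\|z\|_\infty=1$ and $\|W'\|=u^\top W'z$. Put $r_i=y_i-Wx_i$ and $\alpha=X^+z$, so that $\delta|\alpha_i|\le1/n$. Then

$$\delta\|W'\|=\delta u^\top Wz+\delta\sum_i\alpha_i\,u^\top r_i\le\frac1n\sum_i\big(|u^\top r_i|+\delta|u^\top Wz|\big).$$

The $i$th summand is at most $\max_\pm\|r_i\pm\delta Wz\|_2$. By Cauchy–Schwarz, the average is at most $\sqrt{R(W)}$. ∎

At radius $\bar\delta$, an approximate minimizer of (1) thus gives an interpolator whose squared norm is minimal up to the same factor.

### 5.2 Hardness of finding the weights

We build data with several blocks of covariates, each of which determines the output. A good interpolator must put weight on one particular block, and this reveals information about a formula.

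*Proof of Theorem 2(b).* Suppose such an algorithm exists. Put $\gamma=\sqrt{2/\pi}$, choose a rational $\eta\in(0,1)$ with

$$\sqrt{\pi/2-\varepsilon}\,(\gamma+2\eta)\le1-\eta,$$

and set $m=\lceil3/\eta^4\rceil$. We first give a procedure that receives formulas $\varphi_1,\dots,\varphi_m$ and returns an index. If exactly one formula $\varphi_{j^*}$ is unsatisfiable, the returned index will differ from $j^*$.

*The dataset.* Apply Fact 2 to each formula. Replace each resulting projector $P$ by

$$\frac12\begin{pmatrix}P&-P\\-P&P\end{pmatrix}.$$

This preserves both alternatives of Fact 2 in the doubled dimension. Call the new projectors $P_j$, of order $N_j$. They satisfy $P_j\mathbf 1=0$.

Let $k=\prod_jN_j$, which is polynomial because $m$ is constant. On $\mathbb R^k=\bigotimes_j\mathbb R^{N_j}$, let $Q_j$ act as $P_j$ on factor $j$ and as the identity on the others. Define

$$X_j=Q_j+\eta^{-1}(I-Q_j),\qquad X=\begin{pmatrix}X_1\\ \vdots\\X_m\end{pmatrix},\qquad Y=I_k,\qquad\delta=\bar\delta.$$

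Run the algorithm and apply Proposition 3. This gives $W=[W_1,\dots,W_m]$ with

$$\sum_jW_jX_j=I. \tag{7}$$

Using Fact 1, compute numbers $s_j\in[\|W_j\|^2,\,2\|W_j\|^2]$. Return an index minimizing $s_j$.

*The interpolator has small norm.* Suppose that only $\varphi_{j^*}$ is unsatisfiable. Applying Fact 2 on each of the $k/N_{j^*}$ fibers gives $\|Q_{j^*}\|\le(\gamma+\eta)\sqrt k$. One interpolator has

$$X_{j^*}^{-1}=Q_{j^*}+\eta(I-Q_{j^*})$$

in block $j^*$ and zeros elsewhere. Its norm is at most $(\gamma+2\eta)\sqrt k$. Hence the computed interpolator satisfies $\|W\|\le(1-\eta)\sqrt k$.

*Block $j^*$ is large.* For $j\ne j^*$, let $u_j$ be a sign vector fixed by $P_j$. Let $u_{j^*}=\mathbf 1$ and $u=\bigotimes_ju_j\in\{\pm1\}^k$. Then $X_ju=u$ for $j\ne j^*$, while $X_{j^*}u=u/\eta$. By (7),

$$\sqrt k=\|u\|_2\le\Big\|\sum_{j\ne j^*}W_ju\Big\|_2+\frac{\|W_{j^*}u\|_2}{\eta}\le(1-\eta)\sqrt k+\frac{\|W_{j^*}\|}{\eta}.$$

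Therefore $s_{j^*}\ge\eta^4k$.

*Some block is small.* Choose a maximizing vector for each $\|W_j\|$, and multiply these vectors by independent random signs. Taking expectations gives $\sum_j\|W_j\|^2\le\|W\|^2\le k$. Hence $\min_js_j\le2k/m<\eta^4k$, and the procedure does not return $j^*$.

*Deciding satisfiability.* We finish with the pruning argument for membership comparable sets [20, 21]. Given $\varphi$, maintain a list of its restrictions. In each round, split every member on the next variable. While the list has at least $m$ members, take $m$ of them, $\psi_1,\dots,\psi_m$, and apply the procedure to

$$\varphi_j=\bigvee_{l\ne j}\psi_l,\qquad j=1,\dots,m.$$

Delete the member whose index is returned.

If exactly one $\psi_l$ is satisfiable, then $\varphi_l$ is the only unsatisfiable formula, so $\psi_l$ is kept. In every other case, any deletion is harmless. Thus the list contains a satisfiable member exactly when $\varphi$ is satisfiable. It never exceeds $2m$ members, and after the last round all variables are assigned. This decides satisfiability in polynomial time. ∎

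The argument uses only the computed interpolator. Taking $V$ to be the range of $X$ and $A$ to be any interpolator gives the second row of the table.

## 6 Nonlinear predictors against the linear benchmark

The limit $\sqrt{\pi/2}\approx1.253$ can be passed by returning a nonlinear predictor.

**Theorem 3.** *Consider the Gaussian linear model.*

*(a) For each fixed $\varepsilon>0$, an efficient learner returns $f$ with*

$$e_f(x)\le\Big(\frac{1+\sqrt{\pi-1}}2+\varepsilon\Big)\delta L_{\rm lin}\qquad\text{for all }x\in V.$$

*Here $(1+\sqrt{\pi-1})/2<1.232$.*

*(b) Unless $\mathrm{NP}=\mathrm{RP}$, no efficient learner achieves $\Pr[e_f(x)\le1.005\,\delta L_{\rm lin}]\ge0.9$ on every instance.*

The predictor in (a) is a relaxed Chebyshev center [16]. If it is near the best linear prediction, the triangle inequality bounds its error. If it is far, the squared distance is subtracted from the bound of Fact 1. Both parts are proved in Appendix B.

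## 7 Conclusion

In noiseless Gaussian linear regression under $\ell_\infty$ attacks, polynomial-time computation costs exactly a factor of two in worst-case adversarial error. For linear adversarial training, it costs exactly $\pi/2$ in squared loss. Neither cost is present with a single output.

Three questions remain open. The ratio in Theorem 3 is only located between $1.005$ and $1.232$. For expected squared error, the upper bound in Corollary 1 matches the lower bound only for small radii. Finally, our hard covariances come from reductions, and we do not know whether a gap persists for typical ones.

## Appendix A. Robust learning with arbitrary predictors

We prove Lemma 1. The subspace is a signed version of the Sherali–Adams relaxation [22]. The analysis conditions on one constraint at a time and tracks a bounded potential, in the spirit of [23, 24].

### A.1 Construction

Apply Fact 3 to $\varphi$ and number the constraints $1,\dots,m$. For a constraint $C$, let $\Omega_C$ be the set of assignments to its variables that satisfy it. We may assume these sets are nonempty, since otherwise $\varphi$ is not uniquely satisfiable and $V=\{0\}$ suffices. Choose a constant $T$ with

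$$H:=\sum_{t=1}^T\frac1t\ge\frac{48}{\rho\eta}.$$

For $0\le t\le T$ and $S=(C_1,\dots,C_t)\in[m]^t$, put $\Omega_S=\Omega_{C_1}\times\dots\times\Omega_{C_t}$. For $t=0$, this set has one element. Let $\mathcal B$ be the linear space of real arrays $b=(b_S(\alpha))_{S,\,\alpha\in\Omega_S}$ satisfying three conditions.

1. *Symmetry.* The value $b_S(\alpha)$ is unchanged when $S$ and $\alpha$ are permuted together.
2. *Marginalization.* For $S$ of length less than $T$, every $\alpha\in\Omega_S$ and every $C$,
$$\sum_{\beta\in\Omega_C}b_{(S,C)}(\alpha,\beta)=b_S(\alpha).$$
3. *Consistency.* For such $S,\alpha$ and each Boolean variable $i$, the sum
$$\sum_{\beta\in\Omega_C:\ \beta_i=1}b_{(S,C)}(\alpha,\beta)$$
is the same for all constraints $C$ containing $i$.

There is one covariate for each pair $(S,F)$ with $F\subseteq\Omega_S$. Define

$$v(b)_{S,F}=\sum_{\alpha\in F}b_S(\alpha),\qquad V=\{v(b):b\in\mathcal B\}.$$

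For each $S$ of length $t\ge1$ and each $\alpha\in\Omega_S$, the matrix $A$ copies the covariate $(S,\{\alpha\})$ exactly $T!\,m^{T-t}/t$ times. Put $N=T!\,m^TH$. Since $q$ and $T$ are constants, the construction takes polynomial time. It satisfies

$$\|Av(b)\|_2^2=\frac NH\sum_{t=1}^T\frac1t\,\mathbb E_{S\in[m]^t}\sum_{\alpha\in\Omega_S}b_S(\alpha)^2. \tag{8}$$

In the uniquely satisfiable case, let $u$ be as in Fact 3 and write $u_S=(u_{C_1},\dots,u_{C_t})$. The array $b^*_S(\alpha)=\mathbf 1[\alpha=u_S]$ belongs to $\mathcal B$. Set $v^*=v(b^*)$, and let $J$ consist of all copies of the covariates $(S,\{u_S\})$. Then $v^*\in\{0,1\}^d$, $Av^*=\mathbf 1_J$ and $|J|=N$.

### A.2 The bound outside the hidden support

We treat both cases together. If $\varphi$ is uniquely satisfiable, call an assignment to the variables of $C$ *wrong* when it differs from $u_C$. If $\varphi$ is unsatisfiable, call every such assignment wrong. In both cases, Fact 3 says that every global assignment $g$ satisfies

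$$\Pr_C[g_C\text{ is wrong}]\le\rho^{-1}\Pr_C[g\text{ violates }C]. \tag{9}$$

Fix $b\in\mathcal B$ with $\|v(b)\|_\infty\le1$. Taking $F$ to be the positive or the negative entries of $b_S$ shows that $\sum_\alpha|b_S(\alpha)|\le2$. Define

$$w_t=\mathbb E_{S\in[m]^t}\sum_{\alpha\text{ with a wrong component}}b_S(\alpha)^2 .$$

By the weights in (8) and homogeneity, both parts of the lemma follow from

$$\sum_{t=1}^T\frac{w_t}{t}\le\frac{48}{\rho}. \tag{10}$$

**The potential.** Let $h(s)=4|s|-s^2$ and

$$\Psi_t=\mathbb E_{S\in[m]^t}\sum_\alpha h(b_S(\alpha)).$$

Then $0\le\Psi_t\le8$.

Fix $S\in[m]^{t-1}$ and $\alpha\in\Omega_S$, and write $\mu=b_S(\alpha)$. For a constraint $C$, write

$$\mu_\beta=b_{(S,C)}(\alpha,\beta),\qquad \ell=\sum_\beta|\mu_\beta|,\qquad r=\ell-\max_\beta|\mu_\beta|.$$

Let $D_C=\sum_\beta h(\mu_\beta)-h(\mu)$. Marginalization gives $\mu=\sum_\beta\mu_\beta$, so $|\mu|\le\ell\le2$. Therefore

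$$D_C=4(\ell-|\mu|)+\mu^2-\sum_\beta\mu_\beta^2\ \ge\ \ell^2-\sum_\beta\mu_\beta^2\ \ge\ \ell r. \tag{11}$$

Also $\ell\le|\mu|+2r$. Multiplying by $\ell$ and using $2\ell|\mu|\le\ell^2+\mu^2$ gives

$$\sum_\beta\mu_\beta^2\le\ell^2\le\mu^2+4D_C. \tag{12}$$

**Decoding an assignment.** For each variable $i$ occurring in a constraint, let $\nu_i$ be the common value in the consistency condition for $(S,\alpha)$. Set $g_i=1$ if $|\nu_i|>|\mu-\nu_i|$. Set all remaining variables to $0$. The assignment $g$ depends on $(S,\alpha)$ but not on $C$.

Suppose $r<\ell/2$. Then the largest entry $\mu_{\beta^*}$ exceeds, in absolute value, the sum of the absolute values of all other entries. For a variable $i$ of $C$, the numbers $\nu_i$ and $\mu-\nu_i$ are the sums over $\beta_i=1$ and $\beta_i=0$. The sum containing $\mu_{\beta^*}$ is strictly larger in absolute value. Hence $g_C=\beta^*$, so $g$ satisfies $C$, and (11) gives

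$$\sum_{\beta\ne g_C}\mu_\beta^2\le r^2\le D_C.$$

Suppose instead that $r\ge\ell/2$. Then (11) gives $\ell^2\le2D_C$.

In either case,

$$\sum_{\beta\ne g_C}\mu_\beta^2\le2D_C,\qquad \mu^2\,\mathbf 1[g\text{ violates }C]\le2D_C. \tag{13}$$

**Charging the wrong entries.** If $g_C$ is not wrong, the wrong assignments are exactly those different from $g_C$, and we use (13). If $g_C$ is wrong, we use (12). This gives

$$\sum_{\beta\text{ wrong}}\mu_\beta^2\le4D_C+\mu^2\,\mathbf 1[g_C\text{ is wrong}].$$

Average over $C$, and apply (9) and the second inequality in (13):

$$\mathbb E_C\sum_{\beta\text{ wrong}}\mu_\beta^2\le\Big(4+\frac2\rho\Big)\mathbb E_CD_C\le\frac6\rho\,\mathbb E_CD_C .$$

Now sum over $\alpha$ and average over $S$. The right side becomes $(6/\rho)(\Psi_t-\Psi_{t-1})$. The left side becomes the average squared mass at level $t$ of tuples whose last component is wrong. By symmetry, the same bound holds for each of the $t$ components. Hence

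$$w_t\le\frac{6t}{\rho}(\Psi_t-\Psi_{t-1}).$$

Dividing by $t$ and summing proves (10). ∎

## Appendix B. Nonlinear predictors against the linear benchmark

### B.1 Proof of Theorem 3(a)

Rescale so that $\delta=1$. Given an input $x'$, consider all random vectors $z$ such that $x'-z\in V$ almost surely and $\mathbb Ez_j^2\le1$ for every $j$. Choose one that maximizes the total variance $\nu$ of $A(x'-z)$. Predict

$$\hat y=\mathbb E\,A(x'-z).$$

In terms of the mean $\bar z$ and covariance $\Gamma$, this is a semidefinite program. It maximizes $\operatorname{tr}(A\Gamma A^\top)$ subject to

$$\Gamma\succeq0,\qquad\operatorname{range}\Gamma\subseteq V,\qquad x'-\bar z\in V,\qquad\Gamma_{jj}+\bar z_j^2\le1.$$

Let $x'=x+\Delta$ with $x\in V$ and $\|\Delta\|_\infty\le1$. Put $e=\|Ax-\hat y\|_2$. Mixing the optimal $z$ with the constant $\Delta$, with weight $s$ on $\Delta$, preserves feasibility. Thus

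$$(1-s)\nu+s(1-s)e^2\le\nu.$$

Dividing by $s$ and letting $s\to0$ gives $e^2\le\nu$.

Let $W$ attain $L_{\rm lin}$ and put $r=\|\hat y-Wx'\|_2$. Since $W=A$ on $V$, we have $A(x'-z)=Wx'-Wz$. Fact 1, applied to $Z=\mathbb Ezz^\top$, gives

$$e^2+r^2\le\nu+r^2=\mathbb E\|Wz\|_2^2\le\frac\pi2L_{\rm lin}^2 .$$

The triangle inequality gives $e\le L_{\rm lin}+r$. If $e>L_{\rm lin}$, it follows that

$$e^2+(e-L_{\rm lin})^2\le\frac\pi2L_{\rm lin}^2.$$

Solving gives $e\le\frac12(1+\sqrt{\pi-1})L_{\rm lin}$.

For polynomial running time, enlarge the radius by an arbitrarily small constant factor. The program is then strictly feasible within its affine constraints. Solving it to additive accuracy $\zeta$ replaces $e^2\le\nu$ by $(1-s)e^2\le\nu+\zeta/s$. A small constant $s$ and an exponentially small $\zeta$ give the stated bound. ∎

### B.2 Proof of Theorem 3(b)

**The instance.** Given a formula, take $P$ from Fact 2 and measure output lengths in units of $\sqrt N$. With a small enough $\eta$, the number $\theta=\|P\|$ equals $1$ if the formula is satisfiable and is at most $0.8$ otherwise. Let $\bar P$ be $P$ with a zero first row added, and let $e_1$ be the unit vector along that row.

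Choose a rational matrix $G$ with $N+1$ rows whose image of the unit cube contains the Euclidean unit ball and lies in the ball of radius $1.001$. A suitably scaled and rounded Gaussian matrix with $O(N)$ columns has this property with probability at least $0.99$. This is the dual form of the almost isometric embedding of $\ell_2$ into $\ell_1$ [25]. Set

$$M_0=[G,\ \bar P],\qquad M_1=1.87\,G,$$

$$V=\{(x_0,x_1):M_0x_0=M_1x_1\},\qquad A=[M_0,\ 0].$$

Let $\Sigma$ be the orthogonal projector onto $V$, and choose $\delta$ so that $\tau\le0.01$.

Put $(h,\sigma)=(1+\theta,\,+1)$ in the unsatisfiable case and $(h,\sigma)=(1.87,\,-1)$ in the satisfiable case. Both $[M_0,0]$ and $[0,M_1]$ agree with $A$ on $V$, so $L_{\rm lin}\le1.001\,h$.

**The query.** Let $r=0.24$. By linear programming, find $z^\circ=(z_0^\circ,z_1^\circ)$ in the unit cube with $M_0z_0^\circ=re_1$ and $M_1z_1^\circ=-re_1$. Run the learner, draw $x$, and compute

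$$c=\frac{f(x+\delta z^\circ)-Ax}{\delta}.$$

Suppose $z$ lies in the unit cube and $M_0z_0-M_1z_1=2re_1$. Then $z^\circ-z\in V$, and the query is a permitted perturbation of $\bar x=x+\delta(z^\circ-z)$. Hence

$$\|c-(re_1-M_0z_0)\|_2\le e_f(\bar x)/\delta. \tag{14}$$

Choose a unit vector $u\perp e_1$ such that $\theta u$ lies in the image of the unit cube under $\bar P$. In each case there are two suitable choices of $z$.

- *Unsatisfiable case.* Take $M_0z_0=\pm hu$ and $M_1z_1=\pm hu-2re_1$. This is feasible because $hu=u+\theta u$ and $1.8^2+0.48^2<1.87^2$.
- *Satisfiable case.* Take $M_1z_1=\pm hu$ and $M_0z_0=(\pm0.87u+2re_1)\pm u$. This is feasible because $0.87^2+0.48^2<1$.

The two targets in (14) are $\sigma re_1+hu$ and $\sigma re_1-hu$.

**The decision.** By the learner's guarantee and (3), both targets are within $1.005\,L_{\rm lin}$ of $c$ with probability at least $1-2(0.1+0.01)=0.78$. The parallelogram identity then gives

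$$\|c-\sigma re_1\|_2^2\le\big((1.005\cdot1.001)^2-1\big)h^2<0.043<r^2 .$$

So the first coordinate of $c$ has sign $\sigma$. Allowing for the failure of $G$, this decides satisfiability with probability at least $0.77$. Thus $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$ by self-reducibility. ∎
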